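# Information criteria for extremal directions in high dimensions: a short proof of consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of directions in which multivariate extremes occur can be estimated by minimizing an information criterion. Butsch and Fasen-Hartmann (2026) established consistency results for five such criteria (BICU, BICL, AIC, QAIC and MSEIC) when the number of observed directions diverges. We prove all of these results by one short argument. Each criterion is a penalized sum of divergences of the smaller counts from their mean, and exchanging one mean for another bounds its increments exactly. No expansions or remainder estimates are needed. A separate counting argument settles the boundary case of the necessary conditions, which the original proof leaves undecided. As by-products, the growth restriction on the number of candidate models can be removed, and the sufficient condition for the MSEIC is also necessary.

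## 1. Introduction

When a high-dimensional random vector is large, usually only a few groups of its coordinates are responsible. Finding these groups reduces the dimension of the problem of estimating extremal dependence. Methods for this task were proposed by Goix, Sabourin and Clémençon (2017) and Simpson, Wadsworth and Tawn (2020), among others; see Engelke and Ivanovs (2021) for a survey.

Our setting is the *sparse regular variation* of Meyer and Wintenberger (2021). Let $\pi$ be the Euclidean projection onto the unit simplex of $\mathbb R_+^d$. For nonempty $\beta\subseteq\{1,\dots,d\}$, let $C_\beta$ consist of the points of the simplex with support $\beta$. For a sparsely regularly varying vector $\boldsymbol X$, the law of $\pi(\boldsymbol X/u)$ given $\|\boldsymbol X\|>u$ converges as $u\to\infty$, and $\beta$ is an *extremal direction* if the limit charges $C_\beta$. The parameter of interest is the number $s^*$ of extremal directions. A sample typically also shows other directions, called *bias directions*.

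To discard them, Meyer and Wintenberger (2023) proposed an AIC. Butsch and Fasen-Hartmann (2025a) added the BICU, BICL, QAIC and MSEIC and studied consistency in fixed dimension. Butsch and Fasen-Hartmann (2026), henceforth BF, treat growing dimension. Their main result, Theorems 3.1, 3.2, 3.4 and 3.6 there, is that the Bayesian criteria are consistent and that the other three are consistent under explicit gap conditions. For the AIC and QAIC the conditions are also stated to be necessary. This parallels results for principal components by Bai, Choi and Fujikoshi (2018) and Butsch and Fasen-Hartmann (2025b).

The proof in BF is the only one known to us. It consists of three computations, one for the likelihood criteria, one for the QAIC and one for the MSEIC. The first two rest on Taylor expansions, whose remainders are controlled by keeping the number of candidate models below the square root of the number of observed directions. The third expands a difference of sums of squares and estimates it term by term.

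We replace all three by the fact that a mean minimizes a sum of divergences. It gives two deterministic inequalities (Lemma A.1), from which the results follow for all criteria and all candidate models at once (Appendix A.2). This covers everything shown by the computations in BF.

One further point is needed for the statements at full strength. BF obtain necessity by comparing the models $s^*$ and $s^*+1$, which is inconclusive when the gap function vanishes. We show that it cannot vanish, because the assumptions force almost every bias direction to be observed only once (Proposition 2.2).

The tools are not new. The minimizing property of the mean holds for all Bregman divergences (Banerjee et al., 2005). The effect of removing one point from a cluster underlies Hartigan's clustering method; see Slonim, Aharoni and Crammer (2013) for the Bregman case. Hung, Huang and Ing (2020) interpret gap conditions as a balance between one-step changes of fit and penalty. Our counting argument is an instance of the switching method (see Hasheminezhad and McKay, 2010). The small occupancy counts that it concerns are often studied by Poissonization instead (Barbour and Gnedin, 2009). The proofs below use no result from these papers or from BF.

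**Structure of the paper.** Section 2 contains the assumptions, Section 3 the criteria and the theorems, and Section 4 a conclusion. All proofs are in Appendix A.

**Notation.** We write $\|\cdot\|$ for the $L_1$-norm and $\xrightarrow{\mathbb P}$ for convergence in probability as $n\to\infty$. An event holds *with high probability* if its probability tends to one. A minimum over the empty set is $+\infty$.

## 2. Preliminaries

For each $n$, let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be i.i.d. copies of a random vector $\boldsymbol X^{(n)}$ in $\mathbb R_+^{d_n}$. Let $k=k_n\to\infty$ with $k/n\to0$, and let $U$ be the $(k+1)$-th largest norm in the sample. As in Butsch and Fasen-Hartmann (2025a, Section 2.2), the number of extreme observations in direction $\beta$ is

$$
N_\beta:=\sum_{i=1}^n\mathbf 1\{\|\boldsymbol X_i\|>U,\ \pi(\boldsymbol X_i/U)\in C_\beta\},
$$

with $N_\beta:=0$ if $U=0$. Let $T_1\ge\dots\ge T_r\ge1$ be the positive counts in decreasing order, so that $r\le\sum_jT_j\le k$. In BF, $r$ is denoted by $\widehat s_n$ and $T_j$ by $T_j^{(n)}(k_n)$. Sums over $j>s$ end at $r$. We put

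$$
m_s:=\frac1{r-s}\sum_{j>s}T_j,\qquad 0\le s<r.
$$

Since the counts are ordered,

$$
1\le m_s\le m_{s-1}\le T_s,\qquad 1\le s<r. \tag{1}
$$

The candidate models are $1\le s<q_n$, where the integer $q_n$ may be random.

**Assumption T.** For a fixed integer $s^*\ge1$ and constants $\mu\ge1$ and $q\ge1$, the following hold.

- (T1) $r\xrightarrow{\mathbb P}\infty$ and $r/k\xrightarrow{\mathbb P}c\in[0,1)$.
- (T2) $T_j/k\xrightarrow{\mathbb P}p_j\in(0,1)$ for $1\le j\le s^*$.
- (T3) $r^{-1}\sum_{j>s^*}T_j\xrightarrow{\mathbb P}\mu$.
- (T4) $T_{s^*+1}\xrightarrow{\mathbb P}q\mu$.
- (T5) $q_n/r\xrightarrow{\mathbb P}0$.

**Remark 2.1.**

(a) Assumption T of BF implies ours. It has the stronger condition $q_n/\sqrt r\xrightarrow{\mathbb P}0$ in place of (T5). It also contains a model of sparse regular variation in which the $s^*$ largest counts belong to the extremal directions. That model gives $s^*$ its meaning, but the proofs do not need it.

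(b) As is implicit in BF, the models being compared must be candidates. Thus we always take $q_n>s^*$ with high probability. In assertions of necessity or overestimation we take $q_n>s^*+1$ with high probability, since overestimation requires a larger candidate.

The next result is needed in the theorems only to exclude the boundary case. It also explains why BF (Section 4.1) find estimates of $\mu$ close to one in their simulations.

**Proposition 2.2.** *Under (T1)–(T4), $\mu=1$ and $q$ is an integer.*

## 3. Information criteria

We call a criterion IC *weakly consistent* if, with high probability, $s^*$ is its unique minimizer over $1\le s<q_n$. We say that it *overestimates* if

$$
\mathbb P\Big(\min_{1\le s<s^*}\mathrm{IC}(s)>\mathrm{IC}(s^*)\Big)\to1
\quad\text{and}\quad
\mathbb P\Big(\min_{s^*<s<q_n}\mathrm{IC}(s)>\mathrm{IC}(s^*)\Big)\to0.
$$

All comparisons proved below are strict, so the results hold under any rule for breaking ties. Theorems 3.1, 3.2 and 3.4 below are the results of BF. They are proved together in Appendix A.2.

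### 3.1. Bayesian information criteria

In the multinomial model whose last $r-s$ cells are equally likely, the minimal negative log-likelihood is

$$
L(s):=-\log k!+\sum_{j=1}^r\log T_j!-\sum_{j\le s}T_j\log\frac{T_j}k-\log\Big(\frac{m_s}k\Big)\sum_{j>s}T_j .
$$

The two Bayesian criteria are

$$
\begin{aligned}
\mathrm{BICU}(s)&:=2L(s)+2s\log k+s\log\frac r{2\pi(r-s)},\\
\mathrm{BICL}(s)&:=2L(s)+s\log k+s\log\frac k{2\pi T_1}.
\end{aligned}
$$

**Theorem 3.1.** *Under Assumption T, both BICU and BICL are weakly consistent.*

### 3.2. Akaike and quasi-Akaike information criteria

These criteria are based on the multinomial and the Gaussian likelihood, respectively:

$$
\begin{aligned}
\mathrm{AIC}(s)&:=L(s)+s,\\
\mathrm{QAIC}(s)&:=r\log(2\pi k)+\sum_{j\le s}\log\frac{T_j}k+(r-s)\log\frac{m_s}k+r+s.
\end{aligned}
$$

Their gap functions are

$$
g_{\mathrm{AIC}}:=q(1-\log q)-1+\frac1\mu,\qquad g_{\mathrm{QAIC}}:=\log q-q+2.
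$$

**Theorem 3.2.** *Let Assumption T hold and let $\mathrm{IC}\in\{\mathrm{AIC},\mathrm{QAIC}\}$. Then IC is weakly consistent if and only if $g_{\mathrm{IC}}>0$. If $g_{\mathrm{IC}}<0$, then IC overestimates.*

**Remark 3.3.** The "only if" part is false for arbitrary arrays of counts satisfying (T1)–(T5), so any proof of it must use how the counts are sampled. Indeed, by continuity there is a $\mu\in(1,4)$ such that $g_{\mathrm{IC}}=0$ for $q=4/\mu$. Take $s^*=1$, $q_n=3$, $T_1=r\to\infty$, $T_2=4$ and $k=\sum_jT_j$. Choose $T_3,\dots,T_r\in\{1,4\}$ so that $m_2>\mu$ and $m_2\to\mu$. In the notation of Appendix A.1, Lemma A.1(a) gives $R(1)-R(2)\le D(4,m_2)<D(4,\mu)=1$. Hence IC selects $s^*$ although $g_{\mathrm{IC}}=0$.

### 3.3. Mean squared error information criterion

After cancelling powers of $k$, the last criterion and its gap function read

$$
\mathrm{MSEIC}(s):=\frac1{m_s}\sum_{j>s}(T_j-m_s)^2+2s,\qquad g_{\mathrm{MSEIC}}:=2-(q-1)^2\mu .
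$$

**Theorem 3.4.** *Under Assumption T, the MSEIC is weakly consistent if $g_{\mathrm{MSEIC}}>0$.*

BF (Remark 3.7(a)) expect this condition to be necessary under an additional assumption on the squared counts. Proposition 2.2 gives necessity without that assumption, and it makes (T5) superfluous.

**Corollary 3.5.** *Let (T1)–(T4) hold, and let $s^*+1<q_n\le r$ with high probability. Then:*

- *(a) BICU and BICL are weakly consistent.*
- *(b) AIC and MSEIC are weakly consistent if $q\in\{1,2\}$, and overestimate otherwise.*
- *(c) QAIC is weakly consistent if $q\in\{1,2,3\}$, and overestimates otherwise.*

## 4. Conclusion

The five criteria share one mechanism. Adding a direction to the model improves the fit by about the divergence of its count from the mean of the smaller counts. For an extremal direction this gain outgrows the penalty. For a bias direction it is asymptotically at most a constant. The Bayesian penalties eventually exceed every constant, while for the other criteria the comparison is exactly the gap condition.

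Under independent sampling, (T4) is restrictive, since together with (T1)–(T3) it forces $\mu=1$. A theory for $\mu>1$ therefore needs a different assumption on the largest bias count. Lemma A.1 is deterministic and remains available there.

## Appendix A. Proofs

### A.1. A common form of the criteria

For $x,m>0$ define

$$
D_A(x,m):=x\log\frac xm-x+m,\qquad D_Q(x,m):=\frac xm-1-\log\frac xm,\qquad D_M(x,m):=\frac{(x-m)^2}{2m}.
$$

Each of these functions $D$ is continuous and nonnegative. On $\{x\ge m\}$ it increases in $x$ and decreases in $m$. Put

$$
F_s(m):=\sum_{j>s}D(T_j,m),\qquad R(s):=F_s(m_s).
$$

Because $\sum_{j>s}(T_j-m_s)=0$, we have $R(s)=\sum_{j>s}T_j\log(T_j/m_s)$ for $D_A$ and $R(s)=-\sum_{j>s}\log(T_j/m_s)$ for $D_Q$. Now write $\sum_{j\le s}=\sum_{j\le r}-\sum_{j>s}$ in the definitions of $L$ and QAIC. Up to a positive factor and an additive term, both free of $s$, every criterion equals

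$$
R(s)+P(s),
$$

with $D$ and $P$ as follows.

| Criterion | $D$ | $P(s)$ | $1-D(q\mu,\mu)$ |
|---|---|---|---|
| BICU | $D_A$ | $\frac s2\log\frac{k^2}{2\pi}+\frac s2\log\frac r{r-s}$ | not needed |
| BICL | $D_A$ | $\frac s2\log\frac{k^2}{2\pi T_1}$ | not needed |
| AIC | $D_A$ | $s$ | $\mu\,g_{\mathrm{AIC}}$ |
| QAIC | $D_Q$ | $s$ | $g_{\mathrm{QAIC}}$ |
| MSEIC | $D_M$ | $s$ | $g_{\mathrm{MSEIC}}/2$ |

**Lemma A.1.** *Let $0\le s<v<r$.*

- *(a) For $D_A$, $D_Q$ and $D_M$, we have $R(v-1)-R(v)\le D(T_v,m_v)$.*
- *(b) For $D_A$ and $D_Q$, we have $R(s)-R(v)\ge D(T_v,m_s)$.*

*Proof.* Let $0\le i<r$. The derivative $F_i'(m)$ equals $(r-i)(m-m_i)/m$ for $D_A$ and $(r-i)(m-m_i)/m^2$ for $D_Q$. In both cases $m_i$ minimizes $F_i$. For $D_M$, the mean $m_i$ minimizes $mF_i(m)=\frac12\sum_{j>i}(T_j-m)^2$, and hence $F_i(m_i)\le F_i(m)$ for $0<m\le m_i$. Since $m_v\le m_{v-1}$, in all three cases

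$$
R(v-1)\le F_{v-1}(m_v)=D(T_v,m_v)+R(v).
$$

For (b), drop nonnegative terms and use that $m_v$ minimizes $F_v$:

$$
R(s)\ge D(T_v,m_s)+F_v(m_s)\ge D(T_v,m_s)+R(v).\qquad\square
$$

### A.2. Proof of Theorems 3.1, 3.2 and 3.4

**Case 1: $s<s^*$.** There are finitely many such $s$, so we may fix one. Since $m_s\le k/(r-s)$, (T1) and (T2) give $w:=T_{s^*}/m_s\xrightarrow{\mathbb P}\infty$.

For $D_A$ and $D_Q$ we apply Lemma A.1(b) with $v=s^*$. For $D_M$ we use $R(s)\ge D_M(T_{s^*},m_s)$ and $R(s^*)\le rT_{s^*+1}^2$. The last bound holds because $m_{s^*}$ and all $T_j$ with $j>s^*$ lie in $[1,T_{s^*+1}]$. Thus

$$
R(s)-R(s^*)\ge
\begin{cases}
w-1-\log w&\text{for }D_Q,\\
T_{s^*}(\log w-1)&\text{for }D_A,\\
T_{s^*}(w/2-1)-rT_{s^*+1}^2&\text{for }D_M.
\end{cases}
$$

The first bound tends to infinity in probability, while the penalty difference of the QAIC is constant. By (T2), (T4) and $r\le k$, the other two bounds tend to infinity even after division by $k$, while $P(s^*)-P(s)=O_{\mathbb P}(\log k)$. Hence every criterion satisfies $\mathrm{IC}(s)>\mathrm{IC}(s^*)$ with high probability.

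**Case 2: $s>s^*$.** Let $\ell:=q_n-1$. With high probability $s^*\le\ell<r$, and then

$$
m_{s^*}\ge m_\ell\ge\frac1r\sum_{j>s^*}T_j-\frac\ell r\,T_{s^*+1}.
$$

Both ends tend to $\mu$ by Assumption T, so

$$
m_{s^*}\xrightarrow{\mathbb P}\mu\qquad\text{and}\qquad m_\ell\xrightarrow{\mathbb P}\mu. \tag{2}
$$

For $s^*<s\le\ell$, (1) gives $m_\ell\le m_s\le T_s\le T_{s^*+1}$. By Lemma A.1(a) and the monotonicity of $D$, simultaneously for all these $s$,

$$
R(s-1)-R(s)\le D(T_{s^*+1},m_\ell)\xrightarrow{\mathbb P}D(q\mu,\mu). \tag{3}
$$

For BICU and BICL, every increment $P(s)-P(s-1)$ is at least $\frac12\log\frac k{2\pi}$, because $s\log\frac r{r-s}$ increases in $s$ and $T_1\le k$. This bound tends to infinity. For the other criteria the increment is $1$, which by the table exceeds $D(q\mu,\mu)$ when $g_{\mathrm{IC}}>0$. In either situation, (3) shows that the criterion is strictly increasing on $\{s^*,\dots,\ell\}$ with high probability.

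Together with Case 1, this proves Theorems 3.1 and 3.4 and the "if" part of Theorem 3.2.

**Necessity in Theorem 3.2.** Lemma A.1(b), (T4) and (2) give

$$
\mathrm{IC}(s^*+1)-\mathrm{IC}(s^*)\le1-D(T_{s^*+1},m_{s^*})\xrightarrow{\mathbb P}1-D(q\mu,\mu).
$$

If $g_{\mathrm{IC}}<0$, the limit is negative. Then IC is inconsistent and, in view of Case 1, overestimates.

Finally, $g_{\mathrm{IC}}=0$ does not occur, because $\mu=1$ and $q\in\mathbb N$ by Proposition 2.2. Indeed, $g_{\mathrm{AIC}}=q(1-\log q)$ is positive for $q\le2$ and negative for $q\ge3$. The decreasing function $g_{\mathrm{QAIC}}$ equals $\log3-1>0$ at $q=3$ and $\log4-2<0$ at $q=4$. $\square$

### A.3. Proof of Proposition 2.2

The counts are integers. By (T4), $t:=q\mu$ is therefore a positive integer, and $T_{s^*+1}=t$ with high probability.

For a vector $x$ of counts, let $r(x)$ be the number of its positive entries and $b(x)$ the number of its entries in $[2,t]$. Let $G$ be the set of nonzero vectors with no entry in $(t,2t]$.

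**Step 1.** We show that every multinomial vector $Y$, whatever its parameters, satisfies

$$
\mathbb E\left[\binom{b(Y)}{t+1}\,r(Y)^{-t};\ Y\in G\right]\le(2t)^t. \tag{4}
$$

Let $\theta_\beta$ be the cell probabilities, which we may assume positive, and let $f$ be the probability mass function. The left side of (4) is the sum of $f(x)r(x)^{-t}$ over all pairs $(x,H)$, where $x\in G$ is a possible value of $Y$ and $H$ is a set of $t+1$ cells whose counts lie in $[2,t]$.

Given such a pair, choose a cell $\gamma\in H$ of largest probability. Move one observation from each of the other $t$ cells of $H$ to $\gamma$, and call the result $y$. No cell is emptied, so $r(y)=r(x)$. Moreover,

$$
\frac{f(y)}{f(x)}=\frac{x_\gamma!}{(x_\gamma+t)!}\prod_{\beta\in H\setminus\{\gamma\}}\frac{x_\beta\,\theta_\gamma}{\theta_\beta}\ge(2t)^{-t}.
$$

The vector $y$ determines $\gamma$, which is its only cell with a count in $(t,2t]$. To recover $(x,H)$ it suffices to name the other $t$ cells of $H$ among the occupied cells of $y$. So each $y$ arises from at most $r(y)^t$ pairs, and the sum is at most $(2t)^t\sum_yf(y)\le(2t)^t$.

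**Step 2.** The vector $N=(N_\beta)$ is a mixture of multinomial vectors, and so it satisfies (4) too. To see this, let $I:=\{i:\|\boldsymbol X_i\|>U\}$. Fix a set $J$ of at most $k$ indices and put $U_J:=\max_{i\notin J}\|\boldsymbol X_i\|$. Then $I=J$ holds exactly when

- at least $k+1-|J|$ indices outside $J$ attain $U_J$, and
- $\|\boldsymbol X_i\|>U_J$ for every $i\in J$.

In that case $U=U_J$. Given $I=J$ and $(\boldsymbol X_i)_{i\notin J}$, the vectors $\boldsymbol X_i$, $i\in J$, are therefore i.i.d., with the law of $\boldsymbol X^{(n)}$ conditioned on its norm exceeding the fixed number $U_J$. Their directions are then i.i.d. as well, so $N$ is conditionally multinomial.

**Step 3.** With high probability $T_{s^*}>2t$ and $T_{s^*+1}=t$, and hence $N\in G$. Write $b=b(N)$. Markov's inequality and (4) give $\binom b{t+1}=O_{\mathbb P}(r^t)$. Since $\binom b{t+1}\ge(b-t)^{t+1}/(t+1)!$ for $b\ge t$, we obtain

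$$
b\le t+O_{\mathbb P}\big(r^{t/(t+1)}\big)=o_{\mathbb P}(r).
$$

Thus, with high probability,

$$
\frac1r\sum_{j>s^*}T_j\le1+\frac{tb}r\xrightarrow{\mathbb P}1.
$$

By (T3), $\mu=1$, and so $q=t\in\mathbb N$. $\square$

### A.4. Proof of Corollary 3.5

Appendix A.2 used (T5) only to obtain $\ell<r$ and (2). The first is now assumed. The second follows from $1\le m_\ell\le m_{s^*}\xrightarrow{\mathbb P}\mu=1$. Hence the three theorems remain valid.

The signs of $g_{\mathrm{AIC}}$ and $g_{\mathrm{QAIC}}$ were determined above, and $g_{\mathrm{MSEIC}}=2-(q-1)^2$ is positive exactly for $q\le2$. It remains to show that the MSEIC overestimates when $q\ge3$.

Take $D=D_M$ and $v=s^*+1$. Since $m_v$ minimizes $mF_v(m)$ and $m_v\ge1$, we have

$$
R(s^*)\ge D(T_v,m_{s^*})+\frac{m_v}{m_{s^*}}R(v)
$$

and

$$
R(v)\le F_v(1)\le T_v\sum_{j>s^*}(T_j-1)=T_v(r-s^*)(m_{s^*}-1).
$$

Also $0\le1-m_v/m_{s^*}\le m_{s^*}-m_v=(T_v-m_v)/(r-s^*)$. Combining these bounds gives

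$$
R(s^*)-R(v)\ge D(T_v,m_{s^*})-T_v^2(m_{s^*}-1)\xrightarrow{\mathbb P}\frac{(q-1)^2}2>1.
$$

Thus $\mathrm{MSEIC}(s^*+1)<\mathrm{MSEIC}(s^*)$ with high probability, and Case 1 of Appendix A.2 completes the proof. $\square$
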